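# A short proof of the average-case bound for HashPacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Wang and Kankanhalli showed that, for fixed $d$, their on-line algorithm `HashPacking` wastes $O(n^{\frac{d+1}{d+2}})$ space in expectation on up to $n$ independent, uniformly random $d$-dimensional boxes, when $n$ is given. We prove this theorem from an exact count of the bins and the Cauchy–Schwarz inequality. One estimate, with explicit constants, covers every dimension and both closed-end and open-end packing.

**Keywords:** Bin-packing, on-line algorithms, expected wasted space, second moment.

## 1 Introduction

In $d$-dimensional box-packing, boxes with sides in $(0,1]$ are to be placed in unit cubes, without rotation or overlap. An on-line algorithm has to place each box as it arrives. We study the expected volume left empty when all the sides are independent and uniformly distributed.

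In one dimension, Shor [8] analysed Best Fit and gave a lower bound for open-end on-line algorithms, and Csirik and Galambos [4] obtained expected waste $O(n^{2/3})$ in linear time. Karp, Luby and Marchetti-Spaccamela [5] treated off-line packing in $d$ dimensions. For on-line packing in $d$ dimensions, Chang, Wang and Kankanhalli [3] introduced `HashPacking` and proved the bound $O(n^{\frac{d+1}{d+2}})$. The area is surveyed in [7]. Lazarev [6] has recently reported improved bounds for a different algorithm, which adds one dimension at a time (we have seen only the abstract of that paper).

The only earlier proof of the bound for `HashPacking` that we know is the one in [3]. It estimates the number of bins left incomplete. It treats the boundary buckets of the hash table separately, and controls the loads of the other buckets by an exponential tail bound and a union bound. It then estimates the gap between the most and least frequent types in a bucket, by an induction on $d$ which is left to the reader. A further monotonicity argument gives the open-end case.

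We count all the bins instead. Their number is a sum of $(m+1)^d$ cell counts in a regular grid, where $m$ is the parameter of the algorithm. The choice of cells depends on the input, but the Cauchy–Schwarz inequality bounds the sum for every choice at once. None of the steps listed above is then needed, and the mean and variance of a binomial variable suffice.

The algorithm and the choice of $m$ are from [3]. Our Lemma 1 is a companion of the observation there that the incomplete bins of a bucket number its largest type count minus its smallest. Bounding a sum of order statistics of dependent variables through their total variance is a classical device, found in Arnold and Groeneveld [1]; see also Aven [2]. Our contribution is to see that this device, applied to the total number of bins, replaces the whole analysis. No result of the cited papers is assumed below.

## 2 Definition

An *item* is a point $x=(x^1,\dots,x^d)\in(0,1]^d$, regarded as a box with these sides. For an algorithm $\mathtt A$ and a list $l$ of items, $\mathtt A[l]$ denotes the number of bins used. The *wasted space* $\mathtt A^W[l]$ is this number minus the total volume of the items.

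Let $L_k$ be a list of $k$ independent items, each uniform in $(0,1]^d$. An item has expected volume $2^{-d}$, so

$$E[\mathtt A^W[L_k]] = E[\mathtt A[L_k]]-\frac{k}{2^d}. \tag{1}$$

We use the two input models of [3]. In both, an integer $n$ is given in advance. In *closed-end* packing the input is $L_n$. In *open-end* packing the input is $L_K$, where $K\in\{1,\dots,n\}$ is drawn independently of the items and is revealed only after the last item. We allow $K$ to have any distribution.

## 3 One-dimensional bin-packing

The algorithm treats each coordinate in the same way, so we first describe its hash function on $(0,1]$. Fix an integer $m\ge1$. The *type* of a number $x$ is *small* if $x\le\frac12$ and *big* otherwise. Its hash value is

$$h_m(x)=\begin{cases}\lceil 2mx\rceil, & x \text{ small},\\ \lfloor 2m(1-x)\rfloor, & x\text{ big}.\end{cases}$$

In one dimension, the algorithm pairs small and big items that have a common hash value $b$. The small one has size at most $\frac b{2m}$ and the big one at most $1-\frac b{2m}$. They therefore fit on the lower and upper sides of a cut at $\frac b{2m}$.

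Now divide $(0,1]$ into the intervals $(\frac{r-1}{2m},\frac r{2m}]$, $1\le r\le 2m$. The numbers in the $r$-th interval are small with hash value $r$ if $r\le m$, and big with hash value $2m-r$ if $r>m$. Thus $h_m$ maps onto $\{0,\dots,m\}$, and two numbers agree in both type and hash value exactly when they lie in the same interval.

## 4 Multi-dimensional bin-packing

Let $d\ge1$. Types and hash values of items are taken coordinate by coordinate. There are $2^d$ types, and there is one *bucket* for each hash value $b\in\{0,\dots,m\}^d$. The algorithm $\mathtt A=\texttt{HashPacking}^d_m$ of [3] works as follows.

1. Every bucket starts with an empty list of bins.
2. An arriving item goes to the first bin in the list of its bucket that has no item of its type. If there is none, it goes to a new bin, which is appended to that list.
3. A bin leaves its list once it holds all $2^d$ types.

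(For $d=1$, [3] allows any eligible bin in step 2. The bins in a list then hold one item each, all of the same type, so the choice does not affect the number of bins.)

The packing is valid. Cut each bin of bucket $b$ at $\frac{b^i}{2m}$ in every coordinate $i$, and place an item below the cut in its small coordinates and above the cut in its big ones. It fits by Section 3, and items of different types are separated by a cut.

Call a product of $d$ of the intervals of Section 3 a *cell*. There are $(2m)^d$ cells, all of equal volume. Two items have the same bucket and type exactly when they lie in the same cell. In particular, each cell belongs to one bucket. Every bucket has at least one cell, since $h_m$ is onto. Let $N_q$ be the number of input items in cell $q$.

**Lemma 1** *On any input, the number of bins opened by a bucket is the maximum of $N_q$ over its cells $q$.*

**Proof**

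Number the bins of the bucket in order of opening, including those that have left the list. We show by induction on $j$ that the $j$-th item of any of its cells goes to bin $j$. When this item arrives, the bins of the bucket that contain its type are exactly $1,\dots,j-1$. If bin $j$ exists, it lacks this type, so it is still in the list and is the first eligible bin. Otherwise the item opens bin $j$. □

**Lemma 2** *For all positive integers $d$, $m$ and $k$,*

$$E[\mathtt A^W[L_k]]\le\frac km+\sqrt{k(m+1)^d}.$$

**Proof**

Put $M=(m+1)^d$ and $\mu=k/(2m)^d$. Each $N_q$ is binomial with mean $\mu$ and variance at most $\mu$. Hence the sum $S=\sum_q(N_q-\mu)^2$ over all cells has $E[S]\le k$.

Form a set $Q$ of $M$ cells by taking from each bucket a cell with the most items. By Lemma 1 and the Cauchy–Schwarz inequality, on every input,

$$\mathtt A[L_k]=\sum_{q\in Q}N_q=M\mu+\sum_{q\in Q}(N_q-\mu)\le M\mu+\sqrt{MS}.$$

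Since $E[\sqrt S]\le\sqrt{E[S]}$, we get

$$E[\mathtt A[L_k]]\le M\mu+\sqrt{Mk}. \tag{2}$$

By the convexity of $t^d$ on $[0,1]$,

$$M\mu=k\left(\Big(1-\frac1m\Big)\cdot\frac12+\frac1m\cdot1\right)^{d}\le\frac k{2^d}+\frac km. \tag{3}$$

Substituting (2) and (3) into (1) completes the proof. □

Let $s=n^{\frac1{d+2}}$, and let $m$ be $s$ rounded up or down. Then $m\ge s/2$ and $m+1\le3s$. For every $k\le n$, Lemma 2 gives

$$E[\mathtt A^W[L_k]]\le\frac{2n}s+\sqrt{n(3s)^d}=(2+3^{d/2})\,s^{d+1}.$$

Taking $k=n$ settles the closed-end case, and averaging over the values $k$ of $K$ settles the open-end case. We have proved the theorem of [3], in the following explicit form.

**Theorem** *Let $d,n\ge1$, and let $m$ be $n^{\frac1{d+2}}$ rounded up or down. On independent uniform items, in both the closed-end and the open-end model, the expected wasted space of $\texttt{HashPacking}^d_m$ is at most $(2+3^{d/2})\,n^{\frac{d+1}{d+2}}$. For fixed $d$ this is $O(n^{\frac{d+1}{d+2}})$.*

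## 5 Remarks

For fixed $d$ and $n\to\infty$ we have $m/s\to1$, so Lemma 2 improves the constant in the Theorem to $2+o(1)$.

The same count recovers the fact, stated in [3], that the order of the bound is exact for this choice of $m$. Fix one cell in each bucket before the input is drawn. By Lemma 1, the number of bins is at least the number of items in these cells, so $E[\mathtt A[L_k]]\ge M\mu$. Hence

$$E[\mathtt A^W[L_k]]\ge\frac k{2^d}\left(\Big(1+\frac1m\Big)^d-1\right)\ge\frac{dk}{2^dm}.$$

For fixed $d$, the expected wasted space is therefore $\Theta(n^{\frac{d+1}{d+2}})$ in the closed-end model, and also in the open-end model with $K$ uniform.

The proof of Lemma 1 also accounts for the linear running time. Keep a counter for each cell, and send the $j$-th item of a cell of bucket $b$ to the bin named $(b,j)$. No list has to be searched. For fixed $d$ and with unit-cost arithmetic and rounding, each item takes constant time once the $(2m)^d=O(n^{\frac d{d+2}})$ counters have been cleared.
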